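# Geometrical Margin and Capacity of Polynomial Multi-Class Discriminant Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Margin bounds are usually stated for the gap between two outputs of a model. This gap changes with the real-valued functions chosen to represent the classifier. The geometrical margin, which is the distance in the input space from an example to the decision boundary, does not. For a hyperplane, the two notions agree after normalization. For a curved boundary they can differ widely.

In this paper, we bound the capacity at geometrical margin $\gamma$ of every finite-dimensional vector space of smooth score functions that satisfies a Markov inequality. For $Q$-class polynomial systems of degree $k$, with unrestricted coefficients and inputs in the unit ball of $\mathbb R^d$, the bound is $Q\min\{d^k,d^{k-1}/\gamma^2\}$, up to one logarithmic factor and a constant depending on $k$. We prove a lower bound of this order for $k\ge2$, when $\gamma$ and $(\ln Q)/d$ are below a constant depending on $k$.

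Two consequences follow. The minimax risk on data separable with a geometrical margin is determined, in the same range, up to logarithmic factors. Polynomial classifiers also obey a law of robustness that concerns the true distance to the boundary and holds for every configuration of inputs in the unit ball.

## 1 Introduction

The theory of large margin classifiers began with a geometrical fact: hyperplanes that stay at distance $\gamma$ from points of the unit ball can shatter only about $1/\gamma^2$ of them [24]. Its extensions to non-linear models replace this distance by the value of a real function [5], and that branch of the theory is now very precise [3]. Elisseeff, Guermeur and Paugam-Moisy [11] carried it over to multi-class systems. They stressed that a classifier has as many functional margins as it has representations, but only one geometrical margin. They defined the latter for several categories, yet their bound uses the functional margin, and they reach kernel machines through the feature space. This leaves a basic question. When the boundary is curved, by how much does the distance to it reduce the capacity? We answer this question for polynomial machines, up to a logarithm.

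The framework is as follows. The input space $\mathcal X$ is the closed Euclidean unit ball of $\mathbb R^d$, and there are $Q\ge2$ categories. A map $h=(h_1,\dots,h_Q)$ from $\mathbb R^d$ into $\mathbb R^Q$ assigns $x$ to the category with the largest score. We write $\mathcal P_k$ for the space of all such maps whose components are polynomials of degree at most $k$. It contains the multi-class support vector machines with a polynomial kernel of degree $k$, and the networks with polynomial activations of total degree $k$, whatever their weights. Set

$$N=(Q-1)\binom{d+k}{k},\qquad N'=(Q-1)\binom{d+k-1}{k-1}=\frac{k}{d+k}\,N .$$

Thus $N$ is the number of free parameters. Let $D_\gamma$ be the largest number of points that can be shattered with geometrical margin $\gamma$. We prove that, for all $Q,d,k$ and $0<\gamma\le1$,

$$D_\gamma(\mathcal P_k)\le\min\Big\{N,\ \frac{Ck^2N'}{\gamma^2}\ln(2N)\Big\},\tag{1}$$

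where $C$ is an absolute constant. For fixed $k\ge2$ and small enough $\gamma$ and $(\ln Q)/d$, only the logarithm can be improved. A constant geometrical margin therefore removes exactly one power of the dimension, in every fixed degree. We do not know whether the logarithm is needed.

Section 2 reviews the notions of margin used for curved boundaries. Section 3 gives the multi-class definitions. Section 4 contains the main theorem, which is not limited to polynomials, and Section 5 translates the capacity into statistical statements. Section 6 bounds the quantity appearing in the main theorem and proves (1). Section 7 gives the lower bound and the consequences for polynomial machines.

## 2 Geometrical margin for two-class discrimination

The model for our result is the following.

**Theorem 1 (Vapnik [24])** *Hyperplanes that remain at distance greater than $\gamma$ from the points they separate shatter at most $\min\{\lceil1/\gamma^2\rceil,d\}+1$ points of $\mathcal X$.*

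For a classifier $\operatorname{sign}p$ with $p$ non-linear, two general bounds are available. One ignores the margin and counts parameters. The other ignores the model and covers the input space with balls of radius of order $\gamma$, which is exponential in the dimension [22]. Finer analyses use a substitute for the distance to the boundary.

The first substitute is the margin in the feature space. Its difference from the geometrical margin of a polynomial is noted in [17]. The second is the value of $p$ divided by its Lipschitz constant. For random points of the sphere with random labels, Bubeck, Li and Nagaraj [8] showed that a polynomial network of degree $k$ fitting $m$ examples has a Lipschitz constant at least of order $\sqrt{m/d^{k-1}}$. The exponent $k-1$ thus appears in their work. Bubeck and Sellke [9] extended this *law of robustness* to general parametric models with polynomially bounded weights, under an isoperimetric assumption on the inputs. Recent developments include [20, 21]. The bound of [25] for arbitrary distributions loses the factor $\sqrt d$.

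Both substitutes can be far below the geometrical margin. On a line, take $k+1$ points spaced $3\gamma$ apart, with alternating labels $y_i=\pm1$. The polynomial with roots at the midpoints has geometrical margin $\gamma$. However, if $p$ has degree $k$ and $y_ip(x_i)\ge\rho$ for all $i$, its $k$-th finite difference gives $(3\gamma)^k|p^{(k)}|\ge2^k\rho$. For fixed $k$, both substitutes are therefore $O(\gamma^k)$ for every separating polynomial.

The third substitute is the first-order estimate $|p(x)|/\|\nabla p(x)\|$, used in training algorithms [1, 12]. It can be arbitrarily small far from the boundary: $(x-\epsilon)^2+\epsilon^2$ has no zero, and its estimate at the origin is $\epsilon$.

To sum up, a bound for one of these substitutes does not give the same bound for the geometrical margin. Our proof uses the sign of $p$ on whole balls.

## 3 Geometrical margin for multi-class discrimination

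Throughout, $0<\gamma\le1$ and $B(x,\gamma)$ is a closed Euclidean ball. We write $\|p\|_B=\max_B|p|$, and $\theta(p)=\int p\,d\theta$ for a measure $\theta$. The set $\mathcal H$ is a finite-dimensional vector space of $C^2$ maps from $\mathbb R^d$ into $\mathbb R^Q$.

**Definition 1 (Geometrical margin)** *A map $h$ has margin $\gamma$ at the example $(x,y)$ if $h_y>h_l$ on $B(x,\gamma)$ for every $l\ne y$.*

This is the notion of [11]. For linear machines, its maximization is studied in [23]. The associated capacity is a Natarajan dimension [19] for classifiers left undefined near their boundary, as in [4].

**Definition 2 (Capacity at margin $\gamma$)** *Triples $(x_i,y_i^+,y_i^-)$, $1\le i\le m$, with $x_i\in\mathcal X$ and $y_i^+\ne y_i^-$, are $\gamma$-shattered if for every $\sigma\in\{-1,+1\}^m$ some $h\in\mathcal H$ has margin $\gamma$ at all the examples $(x_i,y_i^{\sigma_i})$. The largest such $m$ is $D_\gamma(\mathcal H)$.*

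The only hypothesis on the model is an inequality of Markov's type.

**Definition 3 (Regularity)** *Let $0<r<\gamma$. The space $\mathcal H$ is $(\gamma,r)$-regular if, for every ball $B$ of radius $\gamma$ centred in $\mathcal X$, every $p=h_y-h_l$ with $h\in\mathcal H$, and every $x\in B$,*

$$\|\nabla p(x)\|\le\frac{\|p\|_B}{2r},\qquad\|\nabla^2p(x)\|_{\rm op}\le\frac{\|p\|_B}{4r^2}.\tag{2}$$

As in [11], we work with pairwise differences of scores. Let $Z$ be the compact set of triples $z=(x,y,l)$ with $\|x\|\le2$ and $y\ne l$. Write $h(z)=h_y(x)-h_l(x)$, and let $\nabla h(z)$ be its gradient in $x$. A finite positive measure $\nu$ on $Z$ defines a semi-inner product

$$\langle g,h\rangle_\nu=\int\big[g(z)h(z)+r^2\langle\nabla g(z),\nabla h(z)\rangle\big]\,d\nu(z),$$

with seminorm $\|\cdot\|_\nu$.

**Definition 4 (Effective dimension)** *The effective dimension at scale $r$ is*

$$n_r(\mathcal H)=\sup\ \sum_a\int g_a(z)^2\,d\nu(z),$$

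*where the supremum is over all $\nu$ and all families $(g_a)$ in $\mathcal H$ that are orthonormal for $\langle\cdot,\cdot\rangle_\nu$.*

This is the largest number of degrees of freedom of a least-squares fit with a penalty on the gradient. It is at most $\dim\mathcal H$ and involves only first derivatives.

## 4 Bound for the capacity

**Theorem 2** *Let $\mathcal H$ be $(\gamma,r)$-regular. If $m\ge1$ triples are $\gamma$-shattered by $\mathcal H$, then*

$$m\le2304\;n_r(\mathcal H)\,\lceil\log_2(2m)\rceil .$$

**Proof**

As in Radon's theorem, we look for a linear dependence that forbids a sign pattern. We start from a trivial dependence, in which each ball carries equal positive and negative masses. We then choose one sign per ball at random, and repair the dependence by displacing mass. The repair brings back some mass of the wrong sign, but only in second order, so the operation can be repeated with geometric progress. Iterated rounding is classical in discrepancy theory [6]; here it is combined with displacement inside the balls.

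The proof has four steps: choice of a design, local displacement, rounding, and exclusion of a pattern. Set

$$s=\lceil\log_2(2m)\rceil,\qquad t=\frac1{8s},\qquad\alpha=\frac t{288}=\frac1{2304\,s},$$

and suppose, for a contradiction, that $m\alpha>n_r(\mathcal H)$.

**Choice of a design**

The next lemma combines the optimal designs of Kiefer and Wolfowitz [16] with the reweighting idea of [10].

**Lemma 1** *Let $K_1,\dots,K_m$ be non-empty compact subsets of $Z$, with $m\alpha>n_r(\mathcal H)$. There are probability measures $\mu_i$ on $K_i$ and weights $w_i\in[0,1]$, at least one equal to $1$, such that $\nu=\sum_iw_i\mu_i$ satisfies*

$$w_i\,h(z)^2\le\alpha\|h\|_\nu^2\qquad\text{for all }i,\ z\in K_i,\ h\in\mathcal H .$$

*Proof.* Fix a Euclidean norm $|\cdot|$ on $\mathcal H$ and $\epsilon>0$. Given weights and measures, put

$$L(z)=\sup_{h\ne0}\frac{h(z)^2}{\|h\|_\nu^2+\epsilon|h|^2},\qquad L_i=\max_{K_i}L .$$

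These quantities are continuous in $z$, in the weights, and in the measures for the weak topology. Associate with $(w,\mu)$ the set of all $(w',\mu')$ such that, for every $i$,

$$w_i'=\frac{\alpha}{\max(\alpha,L_i)},\qquad\mu_i'(L)=L_i .$$

This correspondence acts on a compact convex set, has non-empty convex values, and has a closed graph. By the Kakutani–Fan–Glicksberg theorem [14], it has a fixed point. There, $w_iL_i=\min(\alpha,L_i)$ and $\sum_iw_iL_i=\nu(L)$.

Choose a basis $(g_a)$ that is orthonormal for $\|\cdot\|_\nu^2+\epsilon|\cdot|^2$ and orthogonal for $\langle\cdot,\cdot\rangle_\nu$. Then $L=\sum_ag_a^2$ and $\|g_a\|_\nu\le1$. Discarding the vectors of seminorm zero and normalizing the others shows that $\nu(L)\le n_r(\mathcal H)<m\alpha$. Hence some $L_i$ is below $\alpha$, and its weight is $1$.

We have obtained the required inequality with the extra term $\alpha\epsilon|h|^2$. Let $\epsilon\to0$ along a sequence on which the weights and measures converge. ∎

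Apply the lemma with $K_i=B(x_i,\gamma-r)\times\{(y_i^+,y_i^-)\}$, and discard the indices of weight zero. All sums below run over the remaining indices. We regard $\mu_i$ as a measure on $B(x_i,\gamma-r)$ and set

$$B_i=B(x_i,\gamma),\qquad p_i^h=\sqrt{w_i}\,\big(h_{y_i^+}-h_{y_i^-}\big).$$

Every point of $B_i$ is within $r$ of the smaller ball. By (2), the maximum of $|p_i^h|$ on $B_i$ is at most twice its maximum on the smaller ball. Therefore

$$\|p_i^h\|_{B_i}\le2\sqrt\alpha\,\|h\|_\nu,\qquad\|h\|_\nu^2=\sum_i\mu_i\big((p_i^h)^2+r^2\|\nabla p_i^h\|^2\big).\tag{3}$$

**Local displacement**

A first-order perturbation of $\mu_i$ acts like a positive measure, up to a second-order error.

**Lemma 2** *Fix $i$ and $\tau>0$. Let $u$ be a continuous function and $v$ a continuous vector field, and put $b^2=\mu_i(u^2+\|v\|^2)$. On $B_i$ there are a positive measure $\beta$ with mass in $[\tau/2,3\tau/2]$ and a signed measure $\zeta$ with total variation at most $\min\{2b,3b^2/\tau\}$ such that*

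$$\mu_i\big((\tau+u)p+r\langle v,\nabla p\rangle\big)=\beta(p)+\zeta(p)$$

*for all $p=p_i^h$, $h\in\mathcal H$.*

*Proof.* Let $b(x)^2=u(x)^2+\|v(x)\|^2$ and $E=\{x:b(x)\le\tau/2\}$. On $E$, set $\delta=rv/(\tau+u)$. Then $\|\delta\|\le r$, so $x+\delta\in B_i$ whenever $x$ is in the support of $\mu_i$. Taylor's formula and (2) give

$$\big|(\tau+u)p(x)+r\langle v,\nabla p(x)\rangle-(\tau+u)p(x+\delta)\big|\le\frac{\|v\|^2}{8(\tau+u)}\|p\|_{B_i}\le\frac{b(x)^2}{4\tau}\|p\|_{B_i}.$$

Outside $E$, the first inequality of (2) gives

$$|up(x)+r\langle v,\nabla p(x)\rangle|\le\tfrac{\sqrt5}2\,b(x)\|p\|_{B_i}.$$

In both cases, the coefficient of $\|p\|_{B_i}$ is at most $\min\{2b(x),3b(x)^2/\tau\}$.

Let $\beta$ be the image of $(\tau+u)\mu_i|_E$ under $x\mapsto x+\delta(x)$, plus $\tau\mu_i|_{E^c}$. Its mass is in the stated interval. The remainder is a linear form on a subspace of $C(B_i)$. By integration and the Cauchy–Schwarz inequality, its norm is at most $\min\{2b,3b^2/\tau\}$. The Hahn–Banach and Riesz theorems represent it by a measure $\zeta$. ∎

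**Rounding**

**Definition 5 (Balanced system)** *A $\kappa$-balanced system consists of positive measures $\theta_i^+,\theta_i^-$ on $B_i$, with masses $a_i^+,a_i^-$, such that*

$$\sum_i(\theta_i^+-\theta_i^-)(p_i^h)=0\quad\text{for all }h\in\mathcal H,\tag{4}$$

$$\theta_i^\pm\ge\kappa\,a_i^\pm\mu_i\quad\text{and}\quad a_i^++a_i^-\ge2\kappa\quad\text{for all }i.\tag{5}$$

*Its defect is $\Xi=\sum_ia_i^+a_i^-$.*

**Lemma 3** *Let $1/4\le\kappa\le1/2$. If there is a $\kappa$-balanced system with defect $\Xi$, there is a $(\kappa-2t)$-balanced system with defect at most $\Xi/2$.*

*Proof.* Let $M_i=a_i^++a_i^-$. Draw independent signs, with $\sigma_i=\pm1$ having probability $a_i^\pm/M_i$, and set

$$\rho_i=\frac{M_i}{a_i^{\sigma_i}}\,\theta_i^{\sigma_i}.$$

The measure $\rho_i$ has mass $M_i$ and satisfies $\rho_i\ge\kappa M_i\mu_i$. The expectation of $\sigma_i\rho_i$ is $\theta_i^+-\theta_i^-$. By (4), the linear form

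$$\xi(h)=\sum_i\sigma_i\rho_i(p_i^h)$$

has mean zero.

By (3), each term of $\xi$ belongs to the Hilbert space dual to $\|\cdot\|_\nu$. If $a_i^+a_i^-=0$, the $i$-th term is deterministic. Otherwise it takes two values at distance at most $4\sqrt\alpha M_i$, so its variance is at most $16\alpha a_i^+a_i^-$. We can therefore fix an outcome for which the squared norm of $\xi$ is at most $16\alpha\Xi$. Then $\xi=\langle g,\cdot\rangle_\nu$ for some $g\in\mathcal H$ with $\|g\|_\nu^2\le16\alpha\Xi$.

Apply Lemma 2 on each ball, with

$$\tau_i=tM_i,\qquad u_i=-\sigma_ip_i^g,\qquad v_i=-\sigma_ir\nabla p_i^g .$$

We obtain measures $\beta_i$ and $\zeta_i=\zeta_i^+-\zeta_i^-$, and numbers $b_i$ with $\sum_ib_i^2=\|g\|_\nu^2$. Put $\eta_i=\min\{2b_i,3b_i^2/\tau_i\}$ and define

$$\tilde\theta_i^{\sigma_i}=\rho_i-\tau_i\mu_i+\beta_i+\zeta_i^++\eta_i\mu_i,\qquad\tilde\theta_i^{-\sigma_i}=\zeta_i^-+\eta_i\mu_i .$$

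These measures are positive, since $t\le\kappa$. They satisfy (4), because

$$\sum_i(\tilde\theta_i^+-\tilde\theta_i^-)(p_i^h)=\xi(h)-\langle g,h\rangle_\nu=0 .$$

Their masses satisfy

$$(1-t/2)M_i\le\tilde a_i^{\sigma_i}\le(1+t/2)M_i+2\eta_i,\qquad\tilde a_i^{-\sigma_i}\le2\eta_i .$$

Let $\kappa'=\kappa-2t\le1/2$. We have $\tilde\theta_i^{-\sigma_i}\ge\eta_i\mu_i\ge\kappa'\tilde a_i^{-\sigma_i}\mu_i$ and

$$\tilde\theta_i^{\sigma_i}\ge\big((\kappa-t)M_i+\eta_i\big)\mu_i\ge\kappa'\tilde a_i^{\sigma_i}\mu_i .$$

Also $(1-t/2)M_i\ge2\kappa-\kappa t\ge2\kappa'$. This proves (5) for $\kappa'$. Finally, as $t\le1/8$,

$$\tilde a_i^+\tilde a_i^-\le\frac{17}8\eta_iM_i+4\eta_i^2\le\frac{51}8\,\frac{b_i^2}t+16b_i^2\le\frac{9b_i^2}t .$$

The new defect is at most $144\alpha\Xi/t=\Xi/2$. ∎

**Exclusion of a pattern**

The measures $\theta_i^\pm=\mu_i/2$ form a $\frac12$-balanced system with defect at most $m/4$. Applying Lemma 3 $s$ times gives a $\frac14$-balanced system with defect $\Xi\le1/8$.

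In this system, let $\sigma_i$ be a sign of largest mass on $B_i$. Then $a_i^{\sigma_i}\ge1/4$, and so

$$\theta_i^{\sigma_i}\ge\frac{\mu_i}{16},\qquad\sum_ia_i^{-\sigma_i}\le4\Xi\le\frac12 .$$

Since the triples are shattered, there is an $h$ such that each $f_i=\sigma_ip_i^h$ is positive on $B_i$. Let $A=\max_i\|f_i\|_{B_i}>0$. Equation (4) gives

$$\frac1{16}\sum_i\mu_i(f_i)\le\sum_i\theta_i^{\sigma_i}(f_i)=\sum_i\theta_i^{-\sigma_i}(f_i)\le\frac A2 .\tag{6}$$

A positive function with small values has a small gradient, by an argument of Glaeser [13]. For $x\in B(x_i,\gamma-r)$, take $\delta=-2r^2\nabla f_i(x)/A$. By (2), $\|\delta\|\le r$ and

$$0\le f_i(x+\delta)\le f_i(x)-\frac{3r^2}{2A}\|\nabla f_i(x)\|^2 .$$

Hence $f_i^2+r^2\|\nabla f_i\|^2\le2Af_i$ on the support of $\mu_i$. With (3) and (6),

$$A^2\le4\alpha\|h\|_\nu^2\le8\alpha A\sum_i\mu_i(f_i)\le64\alpha A^2 .$$

This contradicts $\alpha<1/64$, and Theorem 2 is proved. ∎

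The proof never compares the sizes of the functions on different balls. In particular, the differences $h_y-h_l$ may have unrelated scales for different pairs of categories.

## 5 Derived results

This section records, by standard arguments, what $D_\gamma$ means for learning. Call a distribution *$\gamma$-separable* if some $h\in\mathcal H$ has margin $\gamma$ at almost every example. Let $\mathcal R_m(\gamma)$ be the minimax expected probability of error over these distributions, for learning rules that receive $m$ independent examples. Rules may be randomized and need not return an element of $\mathcal H$.

**Proposition 1** *If $D=D_\gamma(\mathcal H)\ge2$, then for absolute constants $c,C>0$,*

$$c\min\{1,D/m\}\le\mathcal R_m(\gamma)\le\frac{CD\ln Q}m .$$

**Proof**

We use the one-inclusion method [15] in the following form [7]. If a set of vectors in $\{1,\dots,Q\}^{m+1}$ has Natarajan dimension at most $D$, there is a rule that predicts each coordinate from the others and makes at most $CD\ln Q$ errors on each vector of the set.

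Put the training inputs and the test input in random order, and apply this rule to the label vectors realizable on them with margin $\gamma$. The true vector is one of these, and the test position is uniform. This gives the upper bound.

For the lower bound, take $D$ shattered triples and label them by uniform random signs. Give mass $\pi=\min\{1/D,1/(2m)\}$ to each of $D-1$ points and the remaining mass to the last one. Each of the first $D-1$ points is absent from the sample with probability at least $1/2$. It is then misclassified with probability at least $1/2$. The risk is thus at least $(D-1)\pi/4$. ∎

**Lemma 4** *Consider a family of partially defined sign vectors on $m$ positions that shatters no set of more than $m/20$ positions. At most $2^{0.86m}$ sign vectors agree with a member of the family at all but at most $m/10$ positions.*

**Proof**

There are at most $2^{0.47m}$ sets $J$ of $\lfloor m/10\rfloor$ positions, and at most $2^{0.1m}$ ways to choose signs on $J$. By the Sauer–Shelah lemma, the family has at most $\sum_{j\le m/20}\binom mj\le2^{0.29m}$ fully defined patterns outside $J$. ∎

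**Proposition 2** *Fix any $m\ge20D_\gamma(\mathcal H)$ inputs in $\mathcal X$ and give them independent uniform labels. With probability at least $1-2^{-m/8}$, every $h\in\mathcal H$ fails to have margin $\gamma$ at more than $m/10$ examples.*

**Proof**

Generate each label by drawing a uniform pair of distinct categories and then a fair sign. Condition on the pairs and apply Lemma 4. ∎

To use these results, we must bound the effective dimension.

## 6 How to bound the effective dimension

### 6.1 The space of derivatives

**Proposition 3** *Let $k\ge1$ and $kr\le1$. Suppose that a finite-dimensional space $U$ of continuous functions on $Z$ contains, for every $h\in\mathcal H$, the $d$ components of $\nabla h$ and the function $\partial_0h=kh-\langle x,\nabla h\rangle$. Then*

$$n_r(\mathcal H)\le\frac{45\dim U}{k^2r^2}.$$

**Proof**

Let $Gh=(\partial_0h,\nabla h)$. Since $kh=\langle(1,x),Gh\rangle$ and $\|x\|\le2$,

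$$k^2h^2\le5\|Gh\|^2,\qquad\|Gh\|^2\le2k^2h^2+9\|\nabla h\|^2\le\frac9{r^2}\big(h^2+r^2\|\nabla h\|^2\big).$$

Fix $\nu$, and let $\Gamma$ be the sum of the squares of an orthonormal basis of the image of $U$ in $L^2(\nu)$. Then $\nu(\Gamma)\le\dim U$. For $z$ in the support of $\nu$ and $f\in U$, we have $f(z)^2\le\Gamma(z)\,\nu(f^2)$. Summing over the components of $Gh$ gives

$$h(z)^2\le\frac{45\,\Gamma(z)}{k^2r^2}\,\|h\|_\nu^2 .$$

For an orthonormal family $(g_a)$, apply this to $h=\sum_ag_a(z)g_a$. We obtain $\sum_ag_a(z)^2\le45\,\Gamma(z)/(k^2r^2)$, and it remains to integrate. ∎

The same space $U$ serves for all $d$ partial derivatives. This is where a power of the dimension is saved.

### 6.2 The polynomial case

**Lemma 5** *If $p$ has degree at most $k$ and $B$ is a ball of radius $\gamma$, then $\|\nabla p\|\le2k^2\|p\|_B/\gamma$ on $B$.*

**Proof**

Markov's inequality states that $|f'(0)|\le2k^2\max_{[0,1]}|f|$ for a univariate polynomial $f$ of degree at most $k$. Let $x_0$ be the centre of $B$, let $x\in B$, and let $v$ be a unit vector. Apply the inequality on the two segments from $x$ to $x_0\pm\gamma v$. The two derivatives at $x$ differ by $2\gamma\langle\nabla p(x),v\rangle$. ∎

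**Theorem 3** *For all $Q\ge2$, $d,k\ge1$ and $0<\gamma\le1$, if $m\ge1$ triples are $\gamma$-shattered by $\mathcal P_k$, then*

$$m\le N\qquad\text{and}\qquad m\le\frac{Ck^2N'}{\gamma^2}\ln(2m),$$

*where $C$ is an absolute constant. In particular, (1) holds.*

**Proof**

The forms $h\mapsto h_{y_i^+}(x_i)-h_{y_i^-}(x_i)$ take all sign patterns, so they are linearly independent. They vanish when all components of $h$ are equal. This gives $m\le N$.

Applying Lemma 5 to $p$ and then to its directional derivatives shows that $\mathcal P_k$ is $(\gamma,r)$-regular for $r=\gamma/(4k^2)$. Let $U$ consist of the functions $z\mapsto h(z)$ with $h\in\mathcal P_{k-1}$. It has dimension $N'$ and contains the partial derivatives of the elements of $\mathcal P_k$. By Euler's identity, the terms of degree $k$ cancel in $\partial_0h$, so $\partial_0h\in U$ as well. Proposition 3 gives $n_r(\mathcal P_k)\le720k^2N'/\gamma^2$, and Theorem 2 concludes. ∎

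## 7 Applications

### 7.1 The capacity of polynomial machines

In this subsection, $c$ and $C$ are positive constants that depend only on $k$.

**Theorem 4** *For every $k\ge2$ there is $c_k>0$ such that, if $\gamma\le c_k$ and $\ln Q\le c_kd$, then*

$$D_\gamma(\mathcal P_k)\ge c_k\,Q\min\Big\{d^k,\frac{d^{k-1}}{\gamma^2}\Big\}.$$

We begin with two classes. The polynomial below is the tensor interpolant of [8]. Its norm estimate is of the kind proved in [2], and we include a short proof based on the splitting of Rademacher sums in [18].

**Lemma 6** *If $q^{k-1}\le m\le cq^k$, there are more than $m/20$ points of norm $1/2$ in $\mathbb R^q$ with the following property. Every sign pattern on them is taken by a polynomial of degree at most $k$ that has no zero within distance $c\sqrt{q^{k-1}/m}$ of these points.*

**Proof**

Draw $X_1,\dots,X_m\in\{-1,1\}^q$ and signs $\sigma_1,\dots,\sigma_m$, independently and uniformly. Set

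$$x_i=\frac{X_i}{2\sqrt q},\qquad p(x)=\sum_i\sigma_i\langle X_i,x\rangle^k .$$

*Norm of $p$.* Take a $1/(4k^2)$-net of the unit sphere, of size at most $e^{Cq}$. By homogeneity and Lemma 5, the maximum of $|p|$ on the unit ball is at most twice its maximum on the net.

For a unit vector $x$, the independent variables $a_i=\langle X_i,x\rangle$ satisfy $\mathbb E\,e^{a_i^2/4}\le\sqrt2$. A union bound shows that, with probability at least $7/8$, every net point and every set $J$ of $j\ge1$ indices satisfy

$$\sum_{i\in J}a_i^2\le C\big(q+j\ln(em/j)\big).\tag{7}$$

The $j$-th largest of the $|a_i|$, denoted $a_j^*$, then satisfies $(a_j^*)^2\le C(q/j+\ln(em/j))$. It follows that

$$\sum_{j>q}(a_j^*)^{2k}\le Cm,\qquad\sum_{j\le q}(a_j^*)^k\le C\sqrt{mq}.$$

For $k=2$, the second estimate follows from (7) with $j=q$. For $k\ge3$, it follows from $\sum_j(q/j)^{k/2}\le Cq^{k/2}\le C\sqrt{mq}$ and $\ln^{k/2}(em/j)\le C\sqrt{m/j}$.

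Condition on the $X_i$. At each net point, bound the $q$ largest terms of $p$ by their absolute values, and apply Hoeffding's inequality to the others. Their sum is at most $C\sqrt{mq}$ in absolute value at all net points, with probability at least $7/8$. By Lemma 5, with probability at least $3/4$,

$$\|\nabla p\|\le C\sqrt{mq}\quad\text{on the unit ball.}\tag{8}$$

*Values of $p$.* We have

$$(2\sqrt q)^k\,\sigma_jp(x_j)=q^k+\sigma_j\sum_{i\ne j}\sigma_i\langle X_i,X_j\rangle^k .$$

The last sum has second moment at most $Cmq^k$. If $m\le cq^k$ with $c$ small, Chebyshev's inequality gives $\sigma_jp(x_j)\ge2^{-k-1}q^{k/2}$ with probability at least $39/40$. With probability at least $3/4$, this holds for all but at most $m/10$ indices. For each such index, (8) shows that $p$ has sign $\sigma_j$ within distance $c\sqrt{q^{k-1}/m}$ of $x_j$.

We can therefore fix the $X_i$ so that at least $2^{m-1}$ sign vectors are realized with this margin at all but at most $m/10$ positions. Taking $c\le1/8$ forces $m\ge8$, so that $2^{m-1}>2^{0.86m}$. Lemma 4 concludes. ∎

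**Proof of Theorem 4**

Let $q=\lfloor d/2\rfloor$ and work in $\mathbb R^q\times\mathbb R^q$. With the constant $c$ of Lemma 6, take

$$m=\big\lfloor\min\{cq^k,\ c^2q^{k-1}/\gamma^2\}\big\rfloor .$$

If $c_k$ is small enough, then $m\ge q^{k-1}$. The lemma provides more than $m/20$ points $x_i$ that are shattered with margin $\gamma$.

Two independent normalized random sign vectors in $\mathbb R^q$ have inner product above $1/2$ with probability at most $e^{-q/8}$. For $c_k$ small, there are thus unit vectors $u_1,\dots,u_{\lfloor Q/2\rfloor}$ with pairwise inner products at most $1/2$. Associate the categories $2a-1$ and $2a$ with each point $(x_i,u_a/2)$.

Given a sign pattern, let $p_a$ be a polynomial that realizes its $a$-th block, and set

$$h_{2a-1}(x,x')=\Lambda\langle u_a,x'\rangle+p_a(x),\qquad h_{2a}(x,x')=\Lambda\langle u_a,x'\rangle .$$

If $Q$ is odd, set $h_Q=-\Lambda$. For $\gamma\le1/16$, on the ball of radius $\gamma$ around $(x_i,u_a/2)$, we have $\langle u_a,x'\rangle>0$ and $\langle u_a-u_b,x'\rangle\ge1/8$ for all $b\ne a$. For large $\Lambda$, the two associated categories therefore have the two largest scores on this ball, and the sign of $p_a$ decides between them. Hence $D_\gamma(\mathcal P_k)\ge\lfloor Q/2\rfloor m/20$. ∎

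### 7.2 Generalization and robustness

Proposition 1 and Theorems 3 and 4 give the minimax risk.

**Corollary 1** *Under the hypotheses of Theorem 4, let $\Delta=Q\min\{d^k,d^{k-1}/\gamma^2\}$. For $\mathcal H=\mathcal P_k$ and $m\ge\Delta$,*

$$c\,\frac\Delta m\le\mathcal R_m(\gamma)\le C\,\frac\Delta m\,\ln(Qd)\ln Q,$$

*where $c,C>0$ depend only on $k$.*

**Corollary 2 (Law of robustness)** *There is an absolute constant $C$ such that the following holds for all $Q,d,k$. Fix any $m$ inputs in $\mathcal X$, give them independent uniform labels, and suppose that*

$$\gamma_m=Ck\sqrt{\frac{N'\ln(2m)}m}\le1 .$$

*With probability at least $1-2^{-m/8}$, for every $h\in\mathcal P_k$, more than $m/10$ examples are misclassified or lie within distance $\gamma_m$ of the decision boundary.*

**Proof**

For $C$ large enough, Theorem 3 excludes a $\gamma_m$-shattered family of size $\lfloor m/20\rfloor+1$. Apply Proposition 2. ∎

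For two classes and fixed $k$, the radius is $\sqrt{d^{k-1}/m}$ up to a logarithm, which is the inverse of the Lipschitz bound of [8]. A large Lipschitz constant does not show that any example is close to the boundary. Corollary 2 shows this for a tenth of the examples whenever the sample is fitted, and it needs no isoperimetry.

The upper bound of Corollary 1 is attained by a particular rule, which we do not claim to be computationally efficient. For $k\ge4$, it does not extend to every classifier with a large geometrical margin on the sample.

To see this, let $Q=2$ and let all labels be positive. Let the input be uniform on the $\binom dk$ vectors having $k$ coordinates equal to $k^{-1/2}$ and the others zero. There is a multilinear form $f$ of degree $k$ equal to $1$ on the training inputs and to $-1$ on the other inputs. For $\gamma<k^{-1/2}$ and large $\Lambda$, the polynomial

$$f(x)+\Lambda\sum_jx_j^2\,(x_j-k^{-1/2})^2$$

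has margin $\gamma$ on the whole sample. Its risk is at least $1-m/\binom dk$.

## 8 Conclusion

The geometrical margin, which depends only on the classifier, controls the capacity of non-linear multi-class systems. For regular vector spaces of scores, this capacity is at most a least-squares effective dimension, up to a logarithm. For polynomials of fixed degree $k\ge2$, in the range of Theorem 4, it is $Q\min\{d^k,d^{k-1}/\gamma^2\}$ up to a logarithm. The dependence $1/\gamma^2$ of Theorem 1 thus survives in every degree, and the dependence on the number of categories is linear up to the same logarithm.

Two questions remain open. The first is whether the logarithm, which counts the rounding steps, can be removed. The second is whether the rate of Corollary 1 can be reached in polynomial time.
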